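# Zero-Shot Domain Adaptation Through Unlabeled Domains: The Cost in Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-view model of Blitzer, Foster and Kakade, each domain has a projection that preserves predictive power, and a predictor transfers from source to target through their shared subspace. We ask what is gained from further domains that have no labels and are not the target. Such domains can make transfer possible when it fails between every pair of domains, and we determine how many source labels it then takes.

For randomly oriented projections, we give a deterministic formula for the minimax risk. Its only error is a small shift in the dimension of each projection, with no multiplicative loss and no dependence on condition numbers. We then find the worst case over vocabularies of $p$ words. If every projection discards an $\alpha$ fraction of its domain's dimensions, and the domains supply $\sigma>1$ times the constraints needed for identification, then polynomially many labels suffice, however distant the target. As $\alpha\to0$ the worst-case exponent is $(1+o(1))\log(1/\alpha)/\log\sigma$.

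## 1. Introduction

Blitzer et al. [2009] showed how to learn weights for features that never occur in labeled data. Unlabeled target data provide a projection that ties these features to features shared with the source. When the shared subspace is large enough, the target risk is an *effective dimension* divided by the number of source labels. Their completeness remark says that the source–target pair contains no further information.

Usually, though, we hold unlabeled data from many other domains, and each has its own projection. What are these projections worth?

Consider reviews of books, DVDs, electronics and kitchen appliances, with labels only for books. Suppose each pair of domains has its own set of $h$ shared words, so that each domain has $3h$ words. Suppose also that the three unlabeled domains each project to $3h/2$ dimensions. Then $h$ shared words are too few for any pairwise transfer, and a chain of transfers cannot start. Yet the three projections, used together, typically determine the predictor everywhere. We will see that the effective dimension on DVDs is asymptotically $3h/2$, the same as for regression on projected *labeled* DVD reviews.

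Deciding whether the predictor is determined turns out to be a classical matroid question. The cost is harder. Noise can be amplified each time information crosses a domain, so one might expect a cost exponential in the distance from source to target. We prove two results about it.

- **A formula for each network (Theorem 7).** A random projection that discards $c$ dimensions acts like a quadratic penalty with $c$ degrees of freedom. This determines the effective dimension for arbitrary principal subspaces and covariances, up to a shift of order $\sqrt c$ in each $c$, ignoring logarithms.
- **The worst case (Theorems 8 and 9).** With redundancy $\sigma>1$ and discarded fraction $\alpha$, the effective dimension is polynomial in the vocabulary size. For coefficients of comparable magnitude and small $\alpha$, its largest value is
$$p^{(1+o(1))\log(1/\alpha)/\log\sigma}.$$

The upper bound survives inverse-polynomial errors in the projections (Corollary 10).

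### 1.1. Related Work

The closest work is Blitzer et al. [2009] and its sequel on coupled subspaces [Blitzer et al., 2011]. Both use only the projections of sources and targets. Intermediate domains appear in transitive transfer [Tan et al., 2015] and gradual adaptation [Kumar et al., 2020, Wang et al., 2022]. The guarantees for the latter need consecutive distributions to be close, whereas ours may be mutually singular. Recent analyses of transfer between different feature sets use labeled target data [Kwon and Ham, 2026, Zheng et al., 2026].

Our identification criterion (Proposition 4) is an application of Rado [1942], and we claim no novelty for it. It is the partition-connectivity of Frank et al. [2003], and the redundancy parameter is a hypergraph version of the strength of Cunningham [1985]. Pimentel-Alarcón et al. [2015] give a related criterion for identifying subspaces.

Fixed-point equations like ours are familiar in random matrix theory [Benaych-Georges and Couillet, 2016]. For a single sketch, the analogy with ridge regularization is known asymptotically [LeJeune et al., 2022] and, under a stable rank condition, up to multiplicative error [Dereziński et al., 2020]. For $D$ different Gaussian blocks, Akhtiamov et al. [2024] compare with an auxiliary random problem and lose a factor $2^D$ in probability. Bandeira et al. [2023] locate spectra up to an additive error, which can exceed the very small singular values that matter here. Our comparison holds at finite size, at zero regularization and at any conditioning, with logarithmic dependence on $D$. Its proof combines conic geometry [Amelunxen et al., 2014, McCoy and Tropp, 2013] with an induction inspired by the barrier argument of Marcus et al. [2015].

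For vocabularies, the fixed point describes a maximum entropy distribution on spanning trees, as in Asadpour et al. [2010]. The general theory gives polynomial bounds on the *logarithms* of the weights [Straszak and Vishnoi, 2019]. We need polynomial bounds on the weights themselves. Agrawal et al. [2018] analyze level sets of such weights in bipartite matching, and we also work with level sets.

## 2. The Setting

Inputs lie in $\mathbb R^p$, with $p\ge2$. The *principal subspace* $\mathcal X_d$ is the smallest subspace containing $X$ almost surely on domain $d$. The first two assumptions are those of Blitzer et al. [2009].

**Assumption 1.** *(Identical Tasks) One vector $\beta$ satisfies $\mathbb E[Y|X]=\beta^\top X$ on every domain.*

**Assumption 2.** *(Dimensionality Reduction) On domain $d$, $\mathbb E[Y|X]$ is a linear function of $\Pi_dX$, where $\Pi_d$ is a known projection onto a $k_d$-dimensional subspace of $\mathcal X_d$.*

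The *discarded subspace* is $K_d=\mathcal X_d\cap\ker\Pi_d$, of dimension $c_d=\dim\mathcal X_d-k_d$. Given Assumption 1, Assumption 2 says exactly that $\beta\perp K_d$. Number the domains with $c_d\geq1$ as $1,\dots,D$. They may include the sources and the target. The predictors allowed by the two assumptions form the subspace
$$\mathcal N=(K_1+\dots+K_D)^\perp .$$

We observe independent labels, of variance at most 1, at $n$ fixed source inputs. Let $\widehat\Sigma=\frac1n\sum xx^\top$, and let $\Sigma_t=\mathbb E[XX^\top]$ on the target. The risk of $\hat\beta$ is $\mathbb E(\hat\beta-\beta)^\top\Sigma_t(\hat\beta-\beta)$, with expectation over the labels.

**Definition.** Let the columns of $U$ be an orthonormal basis of $\mathcal N$, and put $A=\widehat\Sigma+\eta I$ for $\eta>0$. The *effective dimension* is
$$\kappa=\lim_{\eta\downarrow0}\kappa_\eta\in[0,\infty],\qquad \kappa_\eta=\operatorname{tr}\big(\Sigma_tU(U^\top AU)^{-1}U^\top\big).$$

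Given the projections, the minimax risk over $\beta\in\mathcal N$ and the label distributions is exactly $\kappa/n$. Indeed, when $\kappa$ is finite, least squares on $\mathcal N$ has risk at most $\kappa/n$. Conversely, standard Gaussian noise and the prior $N(0,(n\eta)^{-1}I)$ on $\mathcal N$ give Bayes risk $\kappa_\eta/n$. All our lower bounds have this minimax meaning.

### 2.1. Typical Projections

Dimensions alone cannot bound $\kappa$, since projections may be nearly degenerate. We therefore orient them at random, subject to Assumption 2.

**Assumption 3.** *(Random Orientation) Independently across domains, $K_d$ is spanned by $c_d$ independent $N(0,C_d)$ vectors. Here $C_d\succeq0$ is fixed, has rank $m_d\ge c_d$, and has range inside $\mathcal X_d\cap\beta^\perp$.*

The matrices $C_d$ can encode preferred directions, or topics that every domain retains. Write $C_d=B_d^\top B_d$ with $B_d\in\mathbb R^{m_d\times p}$. Then $K_d=B_d^\top W_d$, where $W_d$ is a uniformly random $c_d$-dimensional subspace of $\mathbb R^{m_d}$. We write $P_W$ for the orthogonal projector onto a subspace $W$, and $P_S$ for the projector onto a set $S$ of coordinates.

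**Example 1.** *(Vocabulary Model)* Coordinates are words, every $\beta_i$ is nonzero, and $\mathcal X_d=\mathbb R^{V_d}$ for a vocabulary $V_d\subset[p]$. The matrix $C_d$ is the orthogonal projector onto $\mathbb R^{V_d}\cap\beta^\perp$, so $m_d=|V_d|-1$. The range of $\widehat\Sigma$ is $\mathbb R^S$, where the *source words* $S$ form a nonempty proper subset of $[p]$.

## 3. Transfer Through Unlabeled Domains

We first ask when the effective dimension is finite. We then compute the effect of one projection, and finally that of many.

### 3.1. Perfect Transfer

**Definition.** In the vocabulary model, consider partitions of the words into nonempty parts $I_0,\dots,I_N$, with $N\ge1$ and $S\subset I_0$. A domain is *split* if its vocabulary meets more than one part. The *strength* of weights $a\in[0,\infty)^D$ is
$$\operatorname{str}(a)=\min_{\text{partitions}}\ \frac1N\sum_{d\text{ split}}a_d .$$

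**Proposition 4.** *(Perfect Transfer) In the vocabulary model with $\Sigma_t=I$, almost surely $\kappa<\infty$ if and only if $\operatorname{str}(c)\ge1$.*

Rescaling $\beta$ separately on $I_1,\dots,I_N$ gives $N$ free parameters, and only split domains constrain them. Strength is the smallest ratio of constraints to parameters.

*Proof.* Finiteness means $\mathbb R^S+\sum_dK_d=\mathbb R^p$. Let $E_d$ be the range of $C_d$. By Rado's theorem, the largest dimension obtainable by adjoining $c_d$ vectors from each $E_d$ to $\mathbb R^S$ is
$$\min_{J\subset[D]}\Big[\dim\Big(\mathbb R^S+\sum_{d\in J}E_d\Big)+\sum_{d\notin J}c_d\Big].$$
Gaussian vectors attain it almost surely, because minors are polynomials.

A vector is orthogonal to $\mathbb R^S+\sum_{d\in J}E_d$ exactly when it vanishes on $S$ and is proportional to $\beta$ on each $V_d$ with $d\in J$. Such vectors form a space of dimension $N_J$, the number of parts other than $I_0$ in the finest partition that splits neither $S$ nor any domain of $J$. So the condition is $\sum_{d\notin J}c_d\ge N_J$ for all $J$. This follows from $\operatorname{str}(c)\ge1$. For the converse, take $J$ to be the unsplit domains of a given partition. □

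### 3.2. A Single Projection

We compare observing a Gaussian vector exactly in $c$ random directions with observing all of it in noise.

**Lemma 5.** *(Exchange) Let $(z,y)\in\mathbb R\times\mathbb R^m$ be centered and jointly Gaussian, with $\operatorname{Cov}(y)=\Gamma$. Let $\xi$ be an independent standard Gaussian vector, and let $W$ be a uniformly random $c$-dimensional subspace. For $r>0$ and $\ell\ge1$, put*
$$v(W)=\operatorname{Var}(z\,|\,P_Wy),\qquad v=\operatorname{Var}(z\,|\,y+\sqrt r\,\xi),\qquad f=\operatorname{tr}\Gamma(\Gamma+rI)^{-1}.$$
*Suppose $|c-f|>20(\sqrt{\mu\ell}+\ell)$, where $\mu=\min(c,m-c)$. Then with probability at least $1-e^{-\ell}$ over $W$, we have $v(W)\le v$ if $c>f$, and $v(W)\ge v$ if $c<f$.*

The comparison of variances has no error term. This is what will let us apply it once per domain.

The proof uses the statistical dimension $\operatorname{sd}(\mathcal C)$ of a closed convex cone $\mathcal C\subset\mathbb R^m$. This is the expected squared norm of the projection of a standard Gaussian vector onto $\mathcal C$. The statistical dimensions of a cone and its polar sum to $m$. We need the following case of McCoy and Tropp [2013, Theorem 3.5].

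> Let $\lambda=|c-\operatorname{sd}(\mathcal C)|>0$. A uniformly random subspace of codimension $c$ meets $\mathcal C$ only at $0$ if $c>\operatorname{sd}(\mathcal C)$, and meets it nontrivially if $c<\operatorname{sd}(\mathcal C)$, except with probability at most
> $$\exp\left(-\frac{\lambda^2/4}{\min(\operatorname{sd}(\mathcal C),\,m-\operatorname{sd}(\mathcal C))+\lambda/3}\right).\tag{1}$$

*Proof.* Write $z=u^\top y+\zeta$ with $\zeta$ independent of $y$. Since $\zeta$ adds equally to both variances, assume $\zeta=0$ and $u\ne0$. Rescale $y$ so that $r=1$. We may assume $\Gamma\succ0$, because $v(W)$, $v$ and $f$ are the limits of their values for $\Gamma+\epsilon I$ and the hypothesis is strict. The hypothesis also forces $m\ge2$.

Put $H=(\Gamma^{-1}+I)^{-1}$. Gaussian conditioning gives
$$f=\operatorname{tr}H,\qquad v=u^\top Hu,\qquad v(W)=\max_{0\ne w\in W^\perp}\frac{(u^\top w)^2}{w^\top\Gamma^{-1}w},$$
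where an empty maximum is zero. Thus $v(W)\ge v$ exactly when $W^\perp$ contains a nonzero $w$ with $w^\top Jw\ge0$, where $J=uu^\top/v-\Gamma^{-1}$.

The matrix $I-J=H^{-1}-uu^\top/v$ is positive semidefinite by Cauchy–Schwarz, and it annihilates $Hu$. Its eigenvalues interlace those of $H^{-1}$, which exceed 1. Hence $J$ has eigenvalues $1,-\nu_1,\dots,-\nu_{m-1}$ with all $\nu_j>0$, and the numbers $f_j=1/(1+\nu_j)$ have sum $F\in[f-1,f]$. In an eigenbasis, the set $\{w^\top Jw\ge0\}$ is $\mathcal C\cup-\mathcal C$, where
$$\mathcal C=\Big\{w:\ w_0\ge\Big(\sum_j\nu_jw_j^2\Big)^{1/2}\Big\}.$$

Let $\omega=\sum_jf_j(1-f_j)\le\min(f,m-f)$. For $0<s<1$, the squared norm of the projection of $g$ onto $\mathcal C$ is
$$\max_{w\in\mathcal C}\,(2g^\top w-\|w\|^2)\le\max_{w}\,(2g^\top w-\|w\|^2+s\,w^\top Jw)=g^\top(I-sJ)^{-1}g .$$
Taking expectations and using $1+s\nu_j\ge s(1+\nu_j)$,
$$\operatorname{sd}(\mathcal C)\le\frac1{1-s}+\sum_j\frac1{1+s\nu_j}\le1+F+\frac s{1-s}+\frac{1-s}s\,\omega .$$
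Optimizing gives $\operatorname{sd}(\mathcal C)\le1+F+2\sqrt\omega$. Up to sign, the polar cone has the same form with $1/\nu_j$ in place of $\nu_j$, and so with $1-f_j$ in place of $f_j$. The same bound for the polar gives $\operatorname{sd}(\mathcal C)\ge F-2\sqrt\omega$.

Put $\chi=|c-f|$. Then $\omega\le\mu+\chi$, and the hypothesis gives
$$|\operatorname{sd}(\mathcal C)-f|\le1+2\sqrt\mu+2\sqrt\chi\le0.55\chi .$$
So $c-\operatorname{sd}(\mathcal C)$ has the sign of $c-f$, and $\lambda\ge9(\sqrt{\mu\ell}+\ell)$. The denominator in (1) is at most $\mu+4\lambda/3$, so (1) is at most $e^{-\ell}$. □

### 3.3. Multiple Projections

Fix $\delta\in(0,1)$ and let $\ell=\log(3D^2p/\delta)$. Define
$$\Delta_d=22\Big(\sqrt{\min(c_d,m_d-c_d)\,\ell}+\ell\Big),$$
except that $\Delta_d=0$ when $c_d=m_d$, since $K_d$ is then deterministic. Put
$$c_d^+=c_d+\Delta_d,\qquad c_d^-=\max(c_d-\Delta_d,0).$$
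Because $m_d-c_d\le k_d$, the shift is small compared with both the discarded and the retained dimension whenever these are much larger than $\ell$.

Let $x\sim N(0,A^{-1})$. For $r\in[0,\infty)^D$, let $M(r)$ be the covariance of $x$ given all the observations $B_dx+\sqrt{r_d}\,\xi_d$, where the $\xi_d$ are independent standard Gaussian vectors. For positive $r$,
$$M(r)=\Big(A+\sum_dC_d/r_d\Big)^{-1}.$$

**Lemma 6.** *(Certificates) Suppose Assumptions 1–3 hold, and fix $\eta>0$ and $r$.*

- *(Upper) If $r_d>0$ and $\operatorname{tr}C_dM(r)\le c_d^-r_d$ for all $d$, then $\kappa_\eta\le\operatorname{tr}\Sigma_tM(r)$ with probability at least $1-\delta$.*
- *(Lower) If $\operatorname{tr}C_dM(r)\ge c_d^+r_d$ for all $d$, then $\kappa_\eta\ge\operatorname{tr}\Sigma_tM(r)$ with probability at least $1-\delta$.*

*Proof.* Let $R_j$ be the covariance of $x$ given the exact observations $P_{W_d}B_dx$ for $d\le j$ and the noisy observations for $d>j$. Then $R_0=M(r)$ and $R_D=U(U^\top AU)^{-1}U^\top$. Call the rows of $\Sigma_t^{1/2}$ and of all the $B_d$ *test vectors*. There are at most $(D+1)p$ of them.

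For the upper claim, we show inductively that $u^\top R_ju\le u^\top R_0u$ for every test vector $u$. Fix $W_1,\dots,W_{j-1}$ for which this holds at step $j-1$. Condition on the observations of all domains other than $j$, and let $\Gamma$ be the remaining covariance of $y=B_jx$. It does not depend on $W_j$. Since $B_jR_{j-1}B_j^\top=r_j\Gamma(\Gamma+r_jI)^{-1}$, the quantity $f$ in Lemma 5 is
$$f=\frac{\operatorname{tr}C_jR_{j-1}}{r_j}\le\frac{\operatorname{tr}C_jR_0}{r_j}\le c_j-\Delta_j .\tag{2}$$
The first inequality holds because the rows of $B_j$ are test vectors. The second is the hypothesis, which forces $c_j^->0$.

Lemma 5 with $z=u^\top x$ now gives $u^\top R_ju\le u^\top R_{j-1}u$, except with probability $e^{-\ell}$. If $c_j=m_j$, the step only removes noise, and this inequality always holds. The total failure probability is at most $D(D+1)pe^{-\ell}\le\delta$. Summing over the rows of $\Sigma_t^{1/2}$ finishes the proof.

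For the lower claim, reverse the inequalities, so that (2) becomes $f\ge c_j+\Delta_j$. If $r_j=0$, the step only removes information, so variances increase. If $r_j>0$, then $f<m_j$, so $c_j<m_j$ and Lemma 5 applies. □

The two kinds of certificate come from one formula. For $a\in[0,\infty)^D$, iterate
$$M_0=A^{-1},\qquad M_{j+1}=\Big(A+\sum_d\frac{a_d\,C_d}{\operatorname{tr}C_dM_j}\Big)^{-1},\tag{3}$$
and define
$$\bar\kappa(a)=\lim_{\eta\downarrow0}\ \lim_{j\to\infty}\operatorname{tr}\Sigma_tM_j .$$
The update preserves the semidefinite order, and $M_1\preceq M_0$. So $M_j$ decreases in $j$ and increases as $\eta\downarrow0$, and both limits exist in $[0,\infty]$.

**Theorem 7.** *(Effective Dimension) Under Assumptions 1–3, with probability at least $1-2\delta$,*
$$\bar\kappa(c^+)\le\kappa\le\bar\kappa(c^-).$$

Thus a deterministic computation prices any collection of unlabeled domains. Nothing is assumed about the spectra of $\widehat\Sigma$, $\Sigma_t$ or the $C_d$, or about the angles between principal subspaces.

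The square-root shift is necessary. Take $D=1$, $\widehat\Sigma=I$, a projector $C_1$ of rank $m$, and $\Sigma_t=uu^\top$ for a unit vector $u$ in its range. Then $\bar\kappa(a)=(1-a/m)_+$, while $\kappa$ has the $\mathrm{Beta}(\frac{m-c}2,\frac c2)$ distribution. Its standard deviation has order $\sqrt{\min(c,m-c)}/m$.

*Proof.* For the upper bound, omit the domains with $c_d^-=0$, which can only increase $\kappa$. Run (3) with $a=c^-$ and set $r_d^{j}=\operatorname{tr}(C_dM_j)/a_d>0$. Then $M(r^{j})=M_{j+1}\preceq M_j$, so $r^{j}$ is an upper certificate. Hence $\kappa_\eta\le\operatorname{tr}\Sigma_tM_{j+1}$ with probability at least $1-\delta$. These events are nested in $j$, so $\Pr[\kappa_\eta\le\bar\kappa(c^-)]\ge1-\delta$. The latter events are nested in $\eta$, which gives the bound.

For the lower bound, take $a=c^+$. The vectors $r^{j}$ decrease to some $r\ge0$. By the best linear predictor formula, $u^\top M(r)u$ is an infimum of nondecreasing affine functions of $r$. It therefore commutes with decreasing limits, and $M(r^{j})\to M(r)$. So $\operatorname{tr}C_dM(r)=c_d^+r_d$, and $r$ is a lower certificate. With probability at least $1-\delta$ we get $\kappa\ge\lim_j\operatorname{tr}\Sigma_tM_j$. These events are again nested in $\eta$. □

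**Example 2.** *(No Pairwise Transfer)* Take one source, which discards nothing, and $D\ge3$ unlabeled domains, one of which is the target. Each pair of these $D+1$ domains has its own block of $h$ words. Let $\beta=\mathbf 1$, $\widehat\Sigma=P_S$ and $\Sigma_t=P_{V_t}$. Each unlabeled domain retains
$$k=\big\lfloor\big(\tfrac{D-1}2+\phi\big)h\big\rfloor$$
dimensions, where $0<\phi<1$. For large $h$ we have $k>h$, so no pair of domains permits perfect transfer.

Set every $r_d=r$. On vectors that sum to zero in each block, $C_d$ acts as $P_{V_d}$. On these vectors, as $\eta\downarrow0$, $M(r)$ acts as $r/(1+r)$ on source blocks and as $r/2$ on the others. The vectors constant on blocks form a complementary invariant space, on which the limiting matrices are finite and independent of $h$. Hence
$$\operatorname{tr}C_dM(r)=h\Big(\frac r{1+r}+\frac{(D-1)r}2\Big)+O(1),$$
and the same holds for $\operatorname{tr}\Sigma_tM(r)$. Apply Lemma 6 with $\delta=1/h$ and with $r$ on either side of $\phi/(1-\phi)$. As $h\to\infty$,
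$$\frac\kappa h\ \longrightarrow\ \phi+\frac{(D-1)\phi}{2(1-\phi)}\qquad\text{in probability.}$$
The case $D=3$, $\phi=1/2$ is the example in the Introduction.

**Remark 1.** *(Electrical Interpretation)* In the vocabulary model, substituting $x_i=\beta_iz_i$ gives
$$x^\top C_dx=\min_{u\in\mathbb R}\sum_{i\in V_d}\beta_i^2(z_i-u)^2.\tag{4}$$
So domain $d$ is a node joined to each of its words $i$ by a conductance $\beta_i^2/r_d$. If $\widehat\Sigma=P_S$, each source word is joined to ground by a conductance $\beta_i^2$. As $\eta\downarrow0$, the variance $M(r)_{ii}$ becomes $\beta_i^2$ times the effective resistance from word $i$ to ground.

## 4. The Worst-Case Cost

We now ask how large $\kappa$ can be when the condition of Proposition 4 holds with room to spare.

**Definition.** For $0<\alpha\le1<\sigma$, a vocabulary model is an *$(\alpha,\sigma)$-network* if $\widehat\Sigma\succeq P_S$, $\Sigma_t\preceq I$, and
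$$c_d^-\ge\alpha m_d\ \text{ for all }d,\qquad\operatorname{str}(c^-)\ge\sigma .$$

Recall that $c_d^-=(1-o(1))c_d$ when $c_d\gg\ell$. Domains that discard too little may be left out before checking the definition.

### 4.1. A Polynomial Upper Bound

**Theorem 8.** *(Polynomial Transfer) Consider an $(\alpha,\sigma)$-network with $1\le|\beta_i|\le b$ for all $i$. Put $\Lambda=40b^2/\alpha$, and let $\theta\in(0,1/2]$ satisfy $\Lambda^\theta<\sigma$. With probability at least $1-\delta$,*
$$\kappa\le\kappa^*:=4b^2p\left(\frac p{1-\Lambda^\theta/\sigma}\right)^{1/\theta}.$$

Taking $\Sigma_t=I$ covers every target at once. The distance from the source does not appear. When $\Lambda\ge\sigma^2$, the exponent $1/\theta$ can be arbitrarily close to $\log\Lambda/\log\sigma$.

The proof compares the network with a minimum spanning tree. Strength says that the domains of high resistance have $\sigma$ times more constraints than the tree has edges of high resistance. A determinant inequality says that, in a small moment, those edges must account for nearly all of these constraints. The two facts together bound that moment.

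*Proof.* Fix $\eta>0$. Since $M(r)\preceq I/\eta$, Brouwer's theorem gives a solution of
$$r_d=\max\big(1,\ \operatorname{tr}(C_dM(r))/c_d^-\big).\tag{5}$$
This is an upper certificate. Writing $M=M(r)$, it suffices to prove $\operatorname{tr}M\le\kappa^*$. For $\lambda>0$ define
$$\mathcal B_\lambda=\{d:r_d>\max(1,\lambda)\},\qquad G(\lambda)=\sum_{d\in\mathcal B_\lambda}c_d^-,\qquad Z=\sum_{d:\,r_d>1}c_d^-r_d^\theta .$$

*A spanning tree.* Build a tree $T$ on the words and a ground vertex. First join each source word to ground by an edge with label $\rho_e=1$. Then take the domains in increasing order of $r_d$. For domain $d$, choose one word of $V_d$ in each current component that $V_d$ meets, and join these words by a path whose edges have label $\rho_e=r_d$. Positive strength ensures that the result is connected, so $T$ has $p$ edges.

Use the coordinates $z$ of (4), with $z=0$ at ground. For a path inside $V_d$, the sum of $(z_i-z_j)^2$ over its edges is at most $4x^\top C_dx$. Also $x^\top Ax\ge\sum_{i\in S}z_i^2$. Therefore
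$$x^\top M^{-1}x\ge z^\top L_Tz,\tag{6}$$
where $L_T$ is the grounded Laplacian of $T$ with resistances $4\rho_e$.

For $\lambda\ge1$, let $N(\lambda)$ count the edges with $\rho_e>\lambda$. Deleting them partitions the words into a part containing $S$ and $N(\lambda)$ other parts. Only domains in $\mathcal B_\lambda$ can be split, so $\sigma N(\lambda)\le G(\lambda)$. Consequently
$$Z_T:=\sum_{e\in T}\rho_e^\theta=p+\theta\int_1^\infty N(\lambda)\lambda^{\theta-1}d\lambda\le p+Z/\sigma .\tag{7}$$

*A determinant inequality.* The function $u\mapsto\log\det(A+\sum_de^{u_d}C_d)$ is convex, since by Cauchy–Binet the determinant is a polynomial in the $e^{u_d}$ with nonnegative coefficients. At the point $u_d=-\log r_d$, its $d$-th partial derivative is $\operatorname{tr}(C_dM)/r_d$. By (5), this equals $c_d^-$ when $r_d>1$. Raising $u_d$ to $-\log\lambda$ for each $d\in\mathcal B_\lambda$ gives
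$$\sum_{d\in\mathcal B_\lambda}c_d^-\log\frac{r_d}\lambda\le\log\frac{\det\big(M^{-1}+\lambda^{-1}\sum_{d\in\mathcal B_\lambda}C_d\big)}{\det M^{-1}}.\tag{8}$$

By (4), $x^\top C_dx$ is at most $b^2$ times the Laplacian form of a star on $V_d$, which has $m_d$ edges. Let $E$ be the multigraph formed by these stars for $d\in\mathcal B_\lambda$, with Laplacian $L_E$. It has at most $G(\lambda)/\alpha$ edges. The ratio $\det(P+Q)/\det P$ decreases in $P\succ0$ and increases in $Q\succeq0$. By (6), the ratio in (8) is therefore at most
$$\det(L_T+b^2\lambda^{-1}L_E)/\det L_T .$$

Expand this by the matrix-tree theorem. Every spanning tree of $T\cup E$ arises by deleting a set $F\subset T$ and adding a set $F'\subset E$ of the same size. Its weight relative to $T$ is
$$\prod_{e\in F}\frac{4b^2\rho_e}\lambda=\alpha^{|F'|}\prod_{e\in F}\frac{4b^2\rho_e}{\alpha\lambda}.$$
Sum the right side over *all* pairs $(F,F')$, and use $(1+\alpha)^{|E|}\le e^{G(\lambda)}$. This yields
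$$\sum_{d\in\mathcal B_\lambda}c_d^-\log\frac{r_d}\lambda\le G(\lambda)+\sum_{e\in T}\log\Big(1+\frac{4b^2\rho_e}{\alpha\lambda}\Big).\tag{9}$$

*Averaging over scales.* Integrate (9) over $\lambda>0$ against $\theta^2\lambda^{\theta-1}d\lambda$. The left side gives $Z$, and $G$ gives $\theta Z$. For the last term, use
$$\theta^2\int_0^\infty\log(1+a/\lambda)\,\lambda^{\theta-1}d\lambda=\frac{\pi\theta}{\sin\pi\theta}\,a^\theta .$$
We obtain
$$Z\le\frac{\pi\theta}{(1-\theta)\sin\pi\theta}\Big(\frac{4b^2}\alpha\Big)^\theta Z_T .$$
The logarithm of the first factor is convex in $\theta$, tends to $0$ at $0$, and equals $\log\pi$ at $1/2$. So this factor is at most $\pi^{2\theta}\le10^\theta$, and $Z\le\Lambda^\theta Z_T$. With (7), this gives $Z_T\le p/(1-\Lambda^\theta/\sigma)$.

Finally, $(L_T^{-1})_{ii}$ is the resistance of the tree path from $i$ to ground. By (6),
$$M_{ii}\le4b^2\sum_{e\in T}\rho_e\le4b^2Z_T^{1/\theta}.$$
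Sum over $i$, apply Lemma 6, and let $\eta\downarrow0$. □

### 4.2. A Matching Lower Bound

**Theorem 9.** *(Sharp Exponent) Fix $\sigma>1$ and $\epsilon\in(0,1)$. There is $\alpha_0>0$ with the following property. Whenever $1/p\le\alpha\le\alpha_0$ and $\delta=1/p$, there is an $(\alpha,\sigma)$-network on $p$ words, with $\beta=\mathbf 1$, in which*
$$\kappa\ge p^{(1-\epsilon)\log(1/\alpha)/\log\sigma}$$
*with probability at least $1-\delta$.*

Together with Theorem 8, this shows that for fixed $\sigma$ and $b$ the worst case is
$$\log\kappa=(1+o(1))\,\frac{\log p\,\log(1/\alpha)}{\log\sigma}\qquad(\alpha\to0),$$
uniformly in $p\ge1/\alpha$. In particular, redundancy alone does not give polynomial sample complexity. If projections may discard a vanishing fraction of their dimensions, the cost can be superpolynomial. For fixed $\alpha$, we do not determine the exact exponent.

*Proof.* Take a small $\epsilon'>0$. Fix constants $\sigma<\gamma<g=\sigma^{1+\epsilon'}$ and $\tau>0$ such that $\tau+1/g<1/\gamma$. Set
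$$q=\lfloor\alpha^{-(1-\epsilon')}\rfloor,\qquad h=\lceil\log^2p\rceil,\qquad L=\Big\lfloor\frac{(1-\epsilon')\log p}{\log g}\Big\rfloor .$$
Choosing $\alpha_0$ small makes both $q$ and $p$ as large as we need. Let $n_0=1$, $n_{j+1}=\lceil gn_j\rceil$ and $s_j=\lceil q/n_j\rceil$.

*The network.* There are levels $0,\dots,L$. Level $j$ has $n_j$ groups, each consisting of $s_j$ blocks of $h$ words. This uses $O(p^{1-\epsilon'}\log^3p)$ words. The source words are those of level $L$ together with all the unused words. One unused word is called the *anchor*. Let $\widehat\Sigma=P_S$. There are two kinds of unlabeled domain.

- *Copies.* For each group with $s_j\ge2$ and each of the $h$ positions in a block, take the $s_j$ words in that position. Make them the vocabulary of $\lceil\sigma\rceil$ domains with $k_d=1$. Here $c_d=m_d=s_j-1$ and $\Delta_d=0$.
- *Links.* Group $i$ of level $j<L$ has one link, with $c_d=\lfloor\gamma h\rfloor$. Its vocabulary consists of the anchor, the group's first block, and $q$ distinct blocks of level $j+1$. These come from the groups $iq+1,\dots,iq+q$ modulo $n_{j+1}$. A group occurs at most $s_{j+1}$ times in this list, so distinct blocks are available.

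Counted over all links of level $j$, each group of level $j+1$ supplies a block at most $q/g+1$ times. The target is the link of level 0, with $\Sigma_t=P_{V_t}$.

*The hypotheses.* There are at most $p$ domains, so $\ell=O(\log p)$ and each link has $\Delta_d=o(h)$. For links, then, $c_d^-\ge\sigma h\ge\alpha(q+1)h=\alpha m_d$. For copies, $c_d^-=m_d$.

To check strength, take a partition and charge each part other than $I_0$ as follows. If the part contains a word of some first block, charge that group's link. The link is split because it contains the anchor, and it receives at most $h$ charges. Otherwise, pick a word of the part and charge its copy vocabulary. That vocabulary is split because its word in the first block lies in another part, and it receives at most $s_j-1$ charges. In both cases the total weight $c^-$ of the charged domains is at least $\sigma$ times the number of charges. Hence $\operatorname{str}(c^-)\ge\sigma$.

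*A lower certificate.* Let $\rho_j=(\tau q)^{L-j}/s_L$ for $0\le j\le L$. Set $r_d=0$ for copies and $r_d=\rho_j$ for links of level $j$. Then $M(r)$ is the covariance of a Gaussian vector confined to the space where all blocks of a group agree. Its precision form on that space is $A+\sum_{\text{links}}C_d/r_d$.

Within that space, consider the vectors that sum to zero on each block and vanish outside the blocks. On them, each link's $C_d$ acts as $P_{V_d}$. They are orthogonal under the precision form to the complementary vectors, which are constant on groups. So they carry an independent component of the Gaussian vector, and traces computed from this component are lower bounds.

On this component the form is $\sum_Ga_G\|x_G\|^2$. Here $x_G$ is the common block of group $G$, and it ranges over a space of dimension $h-1$. For a group of level $j$,
$$a_G\le\frac1{\rho_j}+\frac{q/g+1}{\rho_{j-1}}+\eta q .$$
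The middle term is absent at level 0. At level $L$, the first term is the contribution $s_L$ of $\widehat\Sigma$.

A link contains $q$ blocks of the next level. For small $\eta$, it therefore satisfies
$$\frac{\operatorname{tr}C_dM(r)}{r_d}\ge\frac{q(h-1)}{\tau q+q/g+2}\ge c_d^+,$$
because $\tau+1/g<1/\gamma$ and $q,h$ are large. Copies satisfy the lower condition trivially. By Lemma 6, with probability at least $1-\delta$,
$$\kappa\ge\operatorname{tr}\Sigma_tM(r)\ge\frac{h-1}{1/\rho_0+\eta q}\ge\rho_0\ge\frac{(\tau q)^L}q .$$
Take logarithms, choose $\epsilon'$ small in terms of $\epsilon$, and then choose $\alpha_0$ small. □

### 4.3. Inexact Projections

Learned projections satisfy Assumption 2 only approximately, and many inexact constraints may have no common nonzero solution. Penalizing violations avoids this problem. Let $Q_d=P_{K_d}$.

**Corollary 10.** *(Robustness) Under the hypotheses of Theorem 8, the following holds with probability at least $1-\delta$. Let $\widehat Q_d$ be any orthogonal projectors, chosen without the labels, with $\sum_d\|\widehat Q_d-Q_d\|^2\le\varepsilon^2\le1/(4p\kappa^*)$ in operator norm. Then the minimizer of*
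$$\frac1n\sum_{(x,y)}(y-w^\top x)^2+p\sum_d\|\widehat Q_dw\|^2$$
*has target risk at most $4\kappa^*\big(1/n+p\,\varepsilon^2\|\beta\|^2\big)$.*

*Proof.* Repeat the upper half of Lemma 6 with $\Sigma_t=I$ and the certificate (5). This time, replace the $j$-th noisy observation by $P_{W_j}y$, where $y=B_jx+p^{-1/2}\xi_j'$ and $\xi_j'$ is fresh standard Gaussian noise. Apply Lemma 5 to this $y$ with noise level $r_j-1/p>0$. Compared with (2), $f$ increases by at most $m_j/(pr_j)\le1$, which the gap between the constants 22 and 20 absorbs. If $c_j=m_j$, the step only reduces noise.

The final covariance is $(A+p\sum_dQ_d)^{-1}$. Letting $\eta\downarrow0$, the matrix $\Omega=\widehat\Sigma+p\sum_dQ_d$ satisfies $\operatorname{tr}\Omega^{-1}\le\kappa^*$ with probability at least $1-\delta$. In particular, $\Omega\succeq I/\kappa^*$.

Put $\Psi=p\sum_d\widehat Q_d$ and $\widehat\Omega=\widehat\Sigma+\Psi$. Since $\|\widehat Q_dw\|^2\ge\frac12\|Q_dw\|^2-\|(\widehat Q_d-Q_d)w\|^2$, we have
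$$\widehat\Omega\succeq\tfrac12\Omega-p\varepsilon^2I\succeq\tfrac14\Omega .$$
The total variance of the estimator is at most $\operatorname{tr}(\widehat\Omega^{-1}\widehat\Sigma\widehat\Omega^{-1})/n\le4\kappa^*/n$. Because $\Psi\preceq\widehat\Omega$ and $Q_d\beta=0$, its squared bias is
$$\|\widehat\Omega^{-1}\Psi\beta\|^2\le\|\widehat\Omega^{-1}\|\,\beta^\top\Psi\beta\le4\kappa^*p\,\varepsilon^2\|\beta\|^2 .$$
Adding the two and using $\Sigma_t\preceq I$ completes the proof. □
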